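\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Weak Stochastic Maximum Principle for Markovian Regime-Switching Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak necessary and sufficient stochastic maximum principle of Li and Zheng. We keep their assumptions on the coefficients and costs, which require Lipschitz first derivatives in the state but no differentiability in the control. The necessary condition says that an optimal control is a Clarke stationary point of the Hamiltonian. We derive it from one estimate: the largest increase of the Hamiltonian within distance $\epsilon$ of the optimal control has integral $o(\epsilon)$. No variational equation, infinite dimensional nonsmooth calculus or measurable selection theorem is used, and the control set may be any nonempty subset of $\R^k$. The identity behind the estimate also gives sufficiency when the control set and the terminal cost are convex and the Hamiltonian is jointly concave.
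\end{abstract}

\section{Introduction}
The stochastic maximum principle (SMP) describes optimal controls through a Hamiltonian and an adjoint backward stochastic differential equation (BSDE). Its early versions are due to Kushner \cite{Ku}, Bismut \cite{Bi} and Bensoussan \cite{Be}, among others. Peng \cite{Pe} handles controlled diffusion coefficients and general control sets by means of a second adjoint equation; see Yong-Zhou \cite{YZ} for an account. Frankowska-Zhang-Zhang \cite{FZZ} obtain a first order condition for closed nonconvex control sets with a single adjoint equation, when the data are differentiable in the control. For regime-switching models, sufficient conditions are given by Donnelly \cite{Do} and Zhang-Elliott-Siu \cite{ZES}.

Li-Zheng \cite{LZ} prove a weak SMP for regime-switching diffusions that needs neither second derivatives in the state nor first derivatives in the control. For a closed convex control set $U$, they show that an optimal control $\bar u$ satisfies $0\in\partial_u(-H)+N_U(\bar u)$, where $H$ is the Hamiltonian and the gradient and normal cone are Clarke's. Their proof, the only one we know in this generality, takes place in the space $L^4$ of controls. It shows that the cost is locally Lipschitz there, expands it using a variational equation, and identifies its generalized gradient with that of an integral functional. It then returns to a pointwise statement through a theorem on tangent cones in $L^p$ and two measurable selection arguments.

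The purpose of this paper is to replace that route by a direct one. Let $D_\epsilon(t)\ge0$ be the most that $H$ can be increased by moving $\bar u(t)$ less than $\epsilon$ inside $U$. Comparing $\bar u$ with a control that nearly realizes this increase gives
\[
E\int_0^T D_\epsilon(t)\,dt=o(\epsilon).
\]
Wherever $\bar u(t)$ is not stationary, $D_\epsilon(t)/\epsilon$ stays away from zero as $\epsilon\downarrow0$. By Fatou's lemma this happens only on a null set.

The argument has three advantages. First, neither the state nor the cost is differentiated with respect to the control, so a single Gronwall estimate suffices. Second, all directions are tested at once by a nonnegative quantity, so that nonsmooth analysis enters only through one separation argument in $\R^k$. Third, the necessary condition uses no property of $U$. This gives the extension to nonconvex constraints proposed in \cite[Section 7]{LZ}.

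Several ingredients are borrowed. The exact formula for a difference of costs (Lemma \ref{lem:identity}) is the computation behind sufficiency theorems of Mangasarian type \cite{Ma,YZ,Do,LZ}. The use of such formulas for necessary conditions goes back to Rozonoer \cite{Ro}; stochastic versions, combined with spike variations, are in Mou-Yong \cite{MY} and Ma-Meng-Tang \cite{MMT}. The closest estimate to our \eqref{eq:gain} is that of Kerimkulov-\v{S}i\v{s}ka-Szpruch \cite[Lemma 2.3]{KSS}, obtained by the same kind of computation for data twice differentiable in the state, bounded cost gradients and a diffusion coefficient affine in the state. Improving a control by pointwise optimization of a Hamiltonian is the basic step of the method of successive approximations studied there. What we add is to take this step in a ball of radius $\epsilon$ and to read the nonsmooth condition off $D_\epsilon$. Apart from textbook facts, the only result we quote is the martingale representation theorem.

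Section 2 sets up the model and Section 3 states the two theorems. Section 4 illustrates them on nonconvex control sets. Section 5 collects the preliminary results, Section 6 contains the main proofs and Section 7 sums up. The adjoint equation is solved in the appendix.

\section{Problem Formulation}
We use the model of \cite{LZ}. Fix $T>0$. A complete probability space $(\Omega,\mathcal F,\mathbb P)$ carries an $m$-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$ with finite state space $I$, generator $(\lambda_{ij})$ and initial state $i_0$. Let $\{\mathcal F_t\}$ be the filtration they generate, augmented by the null sets. For $i\ne j$ let $[Q_{ij}](t)$ count the jumps of $\alpha$ from $i$ to $j$ up to time $t$, and let
\[
Q_{ij}(t)=[Q_{ij}](t)-\lambda_{ij}\int_0^t 1_{\{\alpha(r-)=i\}}\,dr
\]
be the compensated martingale. Put $\mu=\mathbb P\otimes\mathrm{Leb}$ on $\Omega\times[0,T]$. A left limit at time $0$ means the value at time $0$.

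Let $U\subset\R^k$ be nonempty. A control is \emph{admissible} if it is previsible, takes values in $U$ and satisfies $E\int_0^T|u(t)|^4dt<\infty$. Its state $x$ and its cost are given by
\begin{gather}
dx(t)=b(t,x(t),u(t),\alpha(t-))\,dt+\sigma(t,x(t),u(t),\alpha(t-))\,dW(t),\quad x(0)=x_0\in\R^n,\label{eq:state}\\
J(u)=E\left[\int_0^T f(t,x(t),u(t),\alpha(t))\,dt+h(x(T),\alpha(T))\right],\label{eq:cost}
\end{gather}
and $(x,u)$ is called an admissible pair. The Borel functions $b,\sigma,f$ on $[0,T]\times\R^n\times\R^k\times I$ take values in $\R^n$, $\R^{n\times m}$ and $\R$ respectively, and $h:\R^n\times I\to\R$. We assume that there are constants $K,L$ and a modulus of continuity $\bar\omega$ (finite, nondecreasing, $\bar\omega(0)=\bar\omega(0+)=0$) such that the following hold for all values of the arguments.
\begin{enumerate}
\item[\textbf{(A1)}] For $\varphi=b,\sigma$, we have $|\varphi(t,0,0,i)|\le K$ and
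\[
|\varphi(t,x,u,i)-\varphi(t,\hat x,\hat u,i)|\le K(|x-\hat x|+|u-\hat u|).
\]
\item[\textbf{(A2)}] The functions $\varphi=b,\sigma$ are $C^1$ in $x$, and
\begin{equation}\label{eq:modulus}
|\varphi_x(t,x,u,i)-\varphi_x(t,\hat x,\hat u,i)|\le L|x-\hat x|+\bar\omega(|u-\hat u|).
\end{equation}
\item[\textbf{(A3)}] We have $|f(t,0,0,i)|+|h(0,i)|\le K$ and
\[
|f(t,x,u,i)-f(t,x,\hat u,i)|\le K(1+|x|+|u|+|\hat u|)\,|u-\hat u|.
\]
\item[\textbf{(A4)}] The functions $\varphi=f,h$ are $C^1$ in $x$ and satisfy \eqref{eq:modulus} and $|\varphi_x(t,0,0,i)|\le L$.
\end{enumerate}
These are the assumptions of \cite{LZ}, where in addition $U$ is closed and convex.

\medskip
\noindent\textbf{Problem (S)} Find an admissible control of least cost $J$.
\medskip

\noindent Such a control $\bar u$ and its state $\bar x$ form an \emph{optimal pair}.

\section{Weak Stochastic Maximum Principle}
Define the Hamiltonian by
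\begin{equation}\label{eq:H}
H(t,x,u,i,p,q)=-f(t,x,u,i)+\langle b(t,x,u,i),p\rangle+\operatorname{tr}\big(\sigma(t,x,u,i)^\intercal q\big).
\end{equation}
The adjoint equation of an admissible pair $(\bar x,\bar u)$ is
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
d\bar p(t)&=-H_x(t,\bar x(t),\bar u(t),\alpha(t-),\bar p(t),\bar q(t))\,dt+\bar q(t)\,dW(t)+\bar s(t)\bullet dQ(t),\\
\bar p(T)&=-h_x(\bar x(T),\alpha(T)),
\end{aligned}
\right.
\end{equation}
where $\bar s\bullet dQ=\sum_{i\ne j}\bar s_{ij}\,dQ_{ij}$ and each $\bar s_{ij}$ is $\R^n$-valued. A solution is required to have $\bar p\in\mathbb S^2$ and $(\bar q,\bar s)\in\mathbb H^2$. Here $\mathbb S^2$ is the space of adapted c\`adl\`ag processes with $E\sup_t|p(t)|^2<\infty$, and $\mathbb H^2$ is the space of previsible pairs with
\[
E\int_0^T|q(t)|^2dt+\sum_{i\ne j}E\int_0^T|s_{ij}(t)|^2\,d[Q_{ij}](t)<\infty.
\]
In both spaces, elements at distance zero are identified.

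The following are Theorems 3.1 and 3.2 of \cite{LZ}, with fewer conditions on $U$. Clarke's generalized gradient $\partial$ and normal cone $N_U$ are recalled in Subsection \ref{sub:clarke}.

\begin{theorem}[Weak Necessary SMP]\label{thm:nec}
Assume \textbf{(A1)}--\textbf{(A4)} and let $U\subset\R^k$ be any nonempty set. If $(\bar x,\bar u)$ is optimal for Problem (S), then \eqref{eq:adjoint} has a unique solution $(\bar p,\bar q,\bar s)$, and
\begin{equation}\label{eq:smp}
0\in\partial_u(-H)(t,\bar x(t),\bar u(t),\alpha(t-),\bar p(t),\bar q(t))+N_U(\bar u(t))\qquad\mu\text{-a.e.}
\end{equation}
\end{theorem}

\begin{theorem}[Weak Sufficient SMP]\label{thm:suf}
Assume \textbf{(A1)}--\textbf{(A4)} and let $U$ be convex. Let $(\bar x,\bar u)$ be an admissible pair for which the solution of \eqref{eq:adjoint} satisfies \eqref{eq:smp}. If $h(\cdot,\alpha(T))$ is convex a.s.\ and $H(t,\cdot,\cdot,\alpha(t-),\bar p(t),\bar q(t))$ is concave on $\R^n\times\R^k$ $\mu$-a.e., then $(\bar x,\bar u)$ is optimal.
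\end{theorem}

\section{Examples}
In both examples $n=m=k=1$ and $T=1$.

\begin{example}[Nonsmooth Hamiltonian, nonconvex control set]\label{ex:one}
Let $U=[-1,1]\cup[2,\infty)$, $I=\{1,2\}$, $A(1)=-1$, $A(2)=3$, and
\[
dx(t)=|u(t)|\,dW(t),\quad x(0)=0,\qquad J(u)=E\left[-\int_0^1A(\alpha(t))|u(t)|\,dt+\tfrac12x(1)^2\right].
\]
Then $H=(A(i)+q)|u|$, and \eqref{eq:adjoint} is solved by $(\bar p,\bar q,\bar s)=(-\bar x,-|\bar u|,0)$. Condition \eqref{eq:smp} reads
\[
0\in\big(|\bar u(t)|-A(\alpha(t-))\big)\,\partial|\cdot|(\bar u(t))+N_U(\bar u(t)).
\]
The normal cone is $(-\infty,0]$ at $-1$ and $2$, it is $[0,\infty)$ at $1$, and it is $\{0\}$ elsewhere in $U$. Theorem \ref{thm:nec} therefore leaves the values $\{0,2\}$ in regime $1$ and $\{-1,0,1,3\}$ in regime $2$. In agreement with this, the formula $J(u)=E\int_0^1\big(\frac12u(t)^2-A(\alpha(t))|u(t)|\big)dt$ shows that the optimal control equals $0$ in regime $1$ and $3$ in regime $2$.
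\end{example}

\begin{example}[Sufficiency fails without convexity]
Let $U=\{0,1\}$, $b=\sigma=h=0$ and $f=u$. The Hamiltonian is linear and $N_U=\R$ at both points, so every admissible control satisfies \eqref{eq:smp}. Only $u=0$ is optimal. Thus convexity of $U$ cannot be omitted from Theorem \ref{thm:suf}.
\end{example}

\section{Preliminary Results}
Assumptions \textbf{(A1)}--\textbf{(A4)} are in force from now on, and $(\bar x,\bar u)$ is a fixed admissible pair. The letter $C$ denotes constants that depend only on the data and on this pair.

\subsection{Clarke's Generalized Gradient and Normal Cone}\label{sub:clarke}
For a locally Lipschitz function $g:\R^k\to\R$, set
\[
g^\circ(a;w)=\limsup_{y\to a,\ \epsilon\downarrow0}\frac{g(y+\epsilon w)-g(y)}{\epsilon},\qquad
\partial g(a)=\{\zeta:\langle\zeta,w\rangle\le g^\circ(a;w)\text{ for all }w\}.
\]
With $d_U$ the distance to $U$, the tangent and normal cones at $a\in U$ are
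\[
T_U(a)=\{w:d_U^\circ(a;w)=0\},\qquad N_U(a)=\{\nu:\langle\nu,w\rangle\le0\text{ for all }w\in T_U(a)\}.
\]
We use these basic facts from \cite[Sections 2.1, 2.2 and 2.4]{Cl}. The set $\partial g(a)$ is nonempty, compact and convex, and $g^\circ(a;w)=\max_{\zeta\in\partial g(a)}\langle\zeta,w\rangle$. The cone $T_U(a)$ is closed and convex, hence it is the polar of $N_U(a)$. For convex $g$ and $U$, the sets $\partial g(a)$ and $N_U(a)$ are the subdifferential and the normal cone of convex analysis.

The next lemma is the familiar fact that a nonstationary point admits a direction of descent.

\begin{lemma}\label{lem:descent}
Let $g$ be locally Lipschitz and $a\in U$. If $0\notin\partial g(a)+N_U(a)$, then
\[
\liminf_{\epsilon\downarrow0}\ \frac1\epsilon\,\sup\{g(a)-g(v):v\in U,\ |v-a|<\epsilon\}>0.
\]
\end{lemma}
\begin{proof}
The set $\partial g(a)+N_U(a)$ is closed and convex, so it can be strictly separated from $0$. Thus there are $c>0$ and $w$ with $|w|<1$ such that $\langle\zeta+\nu,w\rangle\le-c$ for all $\zeta\in\partial g(a)$ and $\nu\in N_U(a)$. Taking $\nu=0$ gives $g^\circ(a;w)\le-c$. Scaling $\nu$ gives $\langle\nu,w\rangle\le0$, so $w\in T_U(a)$ and $d_U(a+\epsilon w)=o(\epsilon)$. Choose $v_\epsilon\in U$ with $v_\epsilon=a+\epsilon w+o(\epsilon)$. Then $|v_\epsilon-a|<\epsilon$ for small $\epsilon$, and $g(v_\epsilon)=g(a+\epsilon w)+o(\epsilon)\le g(a)-c\epsilon+o(\epsilon)$.
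\end{proof}

\subsection{Markovian Regime-Switching SDE and BSDE}\label{sub:sde}
For an admissible control, \eqref{eq:state} is an It\^o equation whose random coefficients are uniformly Lipschitz in $x$ and belong to $L^2(\mu)$ at $x=0$. It therefore has a unique continuous solution $x\in\mathbb S^2$ \cite[Section 2.5]{Kr}. Cutting the segment from $0$ to $u$ into at most $1+|u|$ pieces of length at most one, we get from \textbf{(A4)}
\begin{equation}\label{eq:growth}
|f_x(t,x,u,i)|\le C(1+|x|+|u|),\qquad |h_x(x,i)|\le C(1+|x|).
\end{equation}
Together with \textbf{(A3)}, this shows that $f$ and $h$ grow at most quadratically, so $J(u)$ is finite.

We need two facts about an $\R^n$-valued square integrable $\{\mathcal F_t\}$-martingale $M$.
\begin{enumerate}
\item[(M1)] There is a unique $(q,s)\in\mathbb H^2$ with $dM=q\,dW+s\bullet dQ$. This is the martingale representation theorem \cite[Proposition 3.9]{DH}.
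\item[(M2)] If $Y\in\mathbb S^2$, then $E\int_0^T\langle Y(t-),dM(t)\rangle=0$. This follows from the Burkholder-Davis-Gundy inequality, since $E\big(\sup_t|Y(t)|\,[M](T)^{1/2}\big)<\infty$.
\end{enumerate}

\begin{lemma}\label{lem:bsde}
Equation \eqref{eq:adjoint} has a unique solution $(\bar p,\bar q,\bar s)$.
\end{lemma}

The usual contraction argument applies and is written out in the appendix. We abbreviate
\[
\bar H(t,x,u)=H(t,x,u,\alpha(t-),\bar p(t-),\bar q(t)).
\]
This function is previsible for fixed $(x,u)$, and locally Lipschitz in $u$ by \textbf{(A1)} and \textbf{(A3)}. Since $\bar p(t-)=\bar p(t)$ and $\alpha(t-)=\alpha(t)$ $\mu$-a.e., the left limits affect neither time integrals nor condition \eqref{eq:smp}. By \eqref{eq:modulus},
\begin{equation}\label{eq:Hx}
|\bar H_x(t,x,u)-\bar H_x(t,\hat x,\hat u)|\le C\Lambda(t)\big(|x-\hat x|+\bar\omega(|u-\hat u|)\big),
\end{equation}
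where $\Lambda(t)=1+|\bar p(t-)|+|\bar q(t)|$ belongs to $L^2(\mu)$.

\subsection{A Moment Estimate}
Given a second admissible pair $(x,u)$, write $\xi=x-\bar x$ and, for $\varphi=b,\sigma,f$,
\[
\delta\varphi(t)=\varphi(t,x(t),u(t),\alpha(t-))-\varphi(t,\bar x(t),\bar u(t),\alpha(t-)).
\]
Thus $d\xi=\delta b\,dt+\delta\sigma\,dW$ and $\xi(0)=0$. We often omit the time argument of a process.

\begin{lemma}\label{lem:moment}
If $|u-\bar u|\le\epsilon$, then $\sup_tE|\xi(t)|^4\le C\epsilon^4$.
\end{lemma}
\begin{proof}
By \textbf{(A1)}, $|\delta b|$ and $|\delta\sigma|$ are at most $K(|\xi|+\epsilon)$. Let $\tau_N$ be the first time that $|\xi|$ reaches $N$. The H\"older and Burkholder-Davis-Gundy inequalities give
\[
E|\xi(t\wedge\tau_N)|^4\le C\epsilon^4+C\int_0^tE|\xi(r\wedge\tau_N)|^4\,dr.
\]
Apply Gronwall's inequality and let $N\to\infty$.
\end{proof}

\subsection{Duality Analysis}
\begin{lemma}\label{lem:identity}
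For every admissible pair $(x,u)$,
\begin{equation}\label{eq:identity}
J(u)-J(\bar u)=E R_h-E\int_0^TR_H(t)\,dt,
\end{equation}
where
\begin{align*}
R_h&=h(x(T),\alpha(T))-h(\bar x(T),\alpha(T))-\langle h_x(\bar x(T),\alpha(T)),\xi(T)\rangle,\\
R_H(t)&=\bar H(t,x,u)-\bar H(t,\bar x,\bar u)-\langle\bar H_x(t,\bar x,\bar u),\xi\rangle.
\end{align*}
\end{lemma}
\begin{proof}
Apply the product rule to $\langle\bar p,\xi\rangle$. The continuous process $\xi$ has zero covariation with the finite variation processes $Q_{ij}$, and the stochastic integrals have mean zero by (M2). Hence
\[
-E\langle h_x(\bar x(T),\alpha(T)),\xi(T)\rangle
=E\int_0^T\Big(\langle\delta b,\bar p\rangle+\operatorname{tr}(\delta\sigma^\intercal\bar q)-\langle\bar H_x(t,\bar x,\bar u),\xi\rangle\Big)dt.
\]
Each term of the integrand is a product of two functions in $L^2(\mu)$. By \eqref{eq:H} the integrand equals $R_H+\delta f$ $\mu$-a.e. Solving for $E\int_0^T\delta f\,dt$ and adding the difference of the terminal costs gives \eqref{eq:identity}.
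\end{proof}

\section{Proof of the Main Theorems}
\subsection{Proof of Theorem \ref{thm:nec}}
Lemma \ref{lem:bsde} provides the adjoint processes. For $v\in\R^k$ and $\epsilon>0$ define
\[
G(t,v)=\bar H(t,\bar x(t),v)-\bar H(t,\bar x(t),\bar u(t)),\qquad
D_\epsilon(t)=\sup_{v\in U,\ |v-\bar u(t)|<\epsilon}G(t,v).
\]
Since $G(t,\cdot)$ is continuous on $\R^k$ and vanishes at $\bar u(t)$, we have $0\le D_\epsilon<\infty$.

\medskip
\noindent\emph{Step 1: nearby controls gain little.} Let $(x,u)$ be admissible with $|u-\bar u|\le\epsilon$. By \textbf{(A4)}, $|R_h|\le L|\xi(T)|^2$. By \eqref{eq:Hx},
\begin{align*}
|R_H(t)-G(t,u(t))|&=\left|\int_0^1\langle\bar H_x(t,\bar x+\theta\xi,u)-\bar H_x(t,\bar x,\bar u),\xi\rangle\,d\theta\right|\\
&\le C\Lambda\big(|\xi|^2+\bar\omega(\epsilon)|\xi|\big).
\end{align*}
Optimality of $\bar u$ and \eqref{eq:identity} give $E\int_0^TR_H\,dt\le ER_h$. Hence, by the Cauchy-Schwarz inequality and Lemma \ref{lem:moment},
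\begin{equation}\label{eq:gain}
E\int_0^TG(t,u(t))\,dt\le L\,E|\xi(T)|^2+C\,E\int_0^T\Lambda\big(|\xi|^2+\bar\omega(\epsilon)|\xi|\big)dt\le C\epsilon\big(\epsilon+\bar\omega(\epsilon)\big),
\end{equation}
with $C$ independent of $u$ and $\epsilon$.

\medskip
\noindent\emph{Step 2: take an almost best one.} Let $(v_j)$ be a sequence in $U$ that is dense in $U$. The ball in the definition of $D_\epsilon$ is open and $G(t,\cdot)$ is continuous, so the supremum may be restricted to the points $v_j$. In particular $D_\epsilon$ is previsible. Let $u(t)$ be the first $v_j$ for which
\[
|v_j-\bar u(t)|<\epsilon\qquad\text{and}\qquad G(t,v_j)>D_\epsilon(t)-\epsilon^2.
\]
For each $j$ these conditions define a previsible set, so $u$ is previsible. It takes values in $U$ and stays within $\epsilon$ of $\bar u$, so it is admissible. Now \eqref{eq:gain} yields
\begin{equation}\label{eq:key}
E\int_0^T\frac{D_\epsilon(t)}{\epsilon}\,dt\le C\big(\epsilon+\bar\omega(\epsilon)\big).
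\end{equation}

\medskip
\noindent\emph{Step 3: let $\epsilon\downarrow0$.} Fatou's lemma, applied to \eqref{eq:key} along $\epsilon=1/N$, gives
\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}N D_{1/N}(t)=0\qquad\mu\text{-a.e.}
\end{equation}
At every point where this holds, Lemma \ref{lem:descent} with $g=-\bar H(t,\bar x(t),\cdot)$ and $a=\bar u(t)$ forces $0\in\partial g(a)+N_U(a)$. This is \eqref{eq:smp}.\qed

\begin{remark}
Condition \eqref{eq:liminf} can exclude candidates that \eqref{eq:smp} allows. In regime $2$ of Example \ref{ex:one}, the value $\bar u(t)=0$ satisfies \eqref{eq:smp}, but there $D_\epsilon(t)=3\epsilon$ for $\epsilon\le1$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:suf}}
Let $(x,u)$ be admissible. Convexity of $h$ gives $R_h\ge0$, so by \eqref{eq:identity} it is enough to show that $R_H\le0$ $\mu$-a.e.

Fix a point of $\Omega\times[0,T]$ at which $\bar p(t-)=\bar p(t)$, \eqref{eq:smp} holds and $\bar H(t,\cdot,\cdot)$ is concave. The convex function $-\bar H(t,\bar x,\cdot)$ has a subgradient $\zeta$ at $\bar u$ with $-\zeta\in N_U(\bar u)$. Hence
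\[
\bar H(t,\bar x,\bar u)-\bar H(t,\bar x,v)\ge\langle\zeta,v-\bar u\rangle\ge0\qquad\text{for all }v\in U.
\]
For $0<\theta\le1$ the point $u_\theta=\bar u+\theta(u-\bar u)$ lies in $U$. Concavity and the last inequality give
\begin{align*}
\bar H(t,x,u)-\bar H(t,\bar x,\bar u)&\le\frac{\bar H(t,\bar x+\theta\xi,u_\theta)-\bar H(t,\bar x,\bar u)}{\theta}\\
&\le\frac{\bar H(t,\bar x+\theta\xi,u_\theta)-\bar H(t,\bar x,u_\theta)}{\theta}.
\end{align*}
By the mean value theorem and \eqref{eq:Hx}, the last quotient tends to $\langle\bar H_x(t,\bar x,\bar u),\xi\rangle$ as $\theta\downarrow0$. Thus $R_H(t)\le0$.\qed

\section{Conclusion}
Under \textbf{(A1)}--\textbf{(A4)}, both parts of the weak SMP follow from the identity \eqref{eq:identity}. For necessity one inserts a control that almost maximizes the Hamiltonian within distance $\epsilon$ of the optimal one, which can be done for every nonempty control set. For sufficiency, convexity of $U$ and $h$ and concavity of $H$ determine the signs of the two remainders.

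\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:bsde}}
We use the weighted norm argument of El Karoui-Peng-Quenez \cite{EPQ}, as does \cite{LZ}. For $\beta>1$ put $\|y\|_\beta^2=E\int_0^Te^{\beta t}|y(t)|^2dt$. Let $\mathcal L$ be the Hilbert space of previsible $\R^n\times\R^{n\times m}$-valued processes $(y,z)$ with this norm. For $(y,z)\in\mathcal L$, the process
\[
\gamma(t)=H_x(t,\bar x(t),\bar u(t),\alpha(t-),y(t),z(t))
\]
lies in $L^2(\mu)$, by \eqref{eq:growth} and the boundedness of $b_x$ and $\sigma_x$. Set
\[
M(t)=E\left[-h_x(\bar x(T),\alpha(T))+\int_0^T\gamma(r)\,dr\,\middle|\,\mathcal F_t\right],\qquad p(t)=M(t)-\int_0^t\gamma(r)\,dr,
\]
and let $(q,s)$ represent $M$ as in (M1). Then $p\in\mathbb S^2$ by Doob's inequality, and $(p,q,s)$ is the only element of $\mathbb S^2\times\mathbb H^2$ with
\[
dp=-\gamma\,dt+q\,dW+s\bullet dQ,\qquad p(T)=-h_x(\bar x(T),\alpha(T)).
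\]
Solutions of \eqref{eq:adjoint} therefore correspond one to one to fixed points of the map $\Phi(y,z)=(p(\cdot-),q)$ on $\mathcal L$.

Let a tilde denote the difference of the quantities belonging to two elements of $\mathcal L$. Apply It\^o's formula to $e^{\beta t}|\tilde p(t)|^2$, using $\tilde p(T)=0$, $d[\tilde M]\ge|\tilde q|^2dt$ and (M2). This gives
\[
\beta\|\tilde p\|_\beta^2+\|\tilde q\|_\beta^2\le2E\int_0^Te^{\beta t}\langle\tilde p,\tilde\gamma\rangle\,dt\le(\beta-1)\|\tilde p\|_\beta^2+\frac{\|\tilde\gamma\|_\beta^2}{\beta-1}.
\]
Since $|\tilde\gamma|^2\le C(|\tilde y|^2+|\tilde z|^2)$, the map $\Phi$ is a contraction once $\beta>1+C$.\qed

\end{document}
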